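\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\MMD{\mathrm{MMD}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Limits of Quasi-Monte Carlo for Gaussian Generative Models\\ in Gaussian-Kernel Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niu, Meier and Briol showed that $n$ quasi-Monte Carlo (QMC) points, passed through a regular generator, approximate a model in maximum mean discrepancy (MMD) at rate $n^{-1}$ up to logarithms. We determine how far this rate can be improved for a Gaussian model in fixed dimension, sampled by inversion, with a Gaussian kernel and equal weights. Among point sets of star discrepancy at most $e^{\beta}/n$, where $\log\log n\ll\beta\ll\log n$, the smallest MMD is
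\[
n^{-1}\exp\Big(-(1+o(1))\big(\tfrac{3\ell\beta}{2\pi}\big)^{2/3}(\log n)^{1/3}\Big).
\]
Here $\ell$ is the lengthscale divided by the largest standard deviation of the model. Every QMC point set therefore has error $n^{-1+o(1)}$ for this model, although some improve on $n^{-1}$ by more than any power of $\log n$. For randomised point sets with uniform marginals and the same bound on the star discrepancy, the smallest expected MMD is $n^{-1}\exp(-\Theta(\beta^{4/5}(\log n)^{1/5}))$. The results are asymptotic, and the upper bounds are existence statements.
\end{abstract}

\section{Introduction}

When a statistical model can be simulated but its likelihood cannot be evaluated, parameters are often fitted by comparing simulations with data in maximum mean discrepancy (MMD) \cite{Gretton}. The model $\P_\theta$ is the image of the uniform distribution on a cube under a generator $G_\theta$. In computations it is replaced by the empirical measure $\P^n_\theta$ of $G_\theta(u_1),\ldots,G_\theta(u_n)$, so the cost of inference depends on how quickly $\MMD(\P_\theta,\P^n_\theta)$ decreases.

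Niu, Meier and Briol \cite{NMB} proposed to take for $\{u_i\}_{i=1}^n$ a quasi-Monte Carlo (QMC) point set, meaning one whose star discrepancy is $O(n^{-1}(\log n)^\alpha)$ for some $\alpha$. They proved that the MMD inherits this rate when the generator and kernel are regular. Their running example, a Gaussian sampled through its quantile function, has an unbounded generator and lies outside their theorem. It also behaved differently in their experiments: randomised Sobol points clearly outperformed Halton points for a uniform model, but not for the Gaussian. They pointed to the $n^{-3/2}$ rate of scrambled nets, to higher-order nets, and to unbounded generators as subjects for further theory. This raises the question of what the \emph{best} QMC point set can achieve for the Gaussian model.

Earlier work does not settle this question. It is known that a change of variables can spoil a low-discrepancy design \cite{LKH}, and that rates close to $n^{-1}$ survive mild boundary singularities \cite{Owen2006}. Equally weighted points with MMD of order $n^{-1}$ up to logarithms exist for smooth kernels and light-tailed targets \cite{DM,XKS}; see \cite{Chen} for a recent overview. Much faster rates are available with unequal weights, both in Gaussian Sobolev spaces \cite{DILP,KSG} and for the Gaussian kernel, where the error can be $\exp(-cn^{1/d})$ \cite{KOG}. Lower bounds that cover weighted rules, such as \cite{KSW}, are accordingly far below any power of $n$. The closest obstruction we know of concerns exact equal-weight quadrature for polynomials, where the outermost nodes severely limit the degree \cite{Gautschi,Peled}. In none of these lower bounds does the star discrepancy play a role.

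Our main result, Theorem~\ref{thm:qmc}, shows that for this model and the Gaussian kernel a very small star discrepancy \emph{prevents} a very small MMD, and it gives the trade-off with its sharp constant. For QMC point sets with a sufficiently large exponent $\alpha$, the best error is
\begin{equation}\label{eq:intro}
n^{-1}\exp\big(-\Theta\big((\log n)^{1/3}(\log\log n)^{2/3}\big)\big),
\end{equation}
and the lower bound holds for every $\alpha$. No net, lattice or scrambling that keeps the QMC property can thus gain a power of $n$. On the other hand $n^{-1}$ is not a lower bound, and \eqref{eq:intro} is reached by moving polylogarithmically many points of a shifted Halton set. Theorem~\ref{thm:rqmc} treats the expected error of randomised QMC (RQMC), for which the powers $1/3$ and $2/3$ become $1/5$ and $4/5$.

Section~\ref{sec:background} fixes definitions, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendix.

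\section{Background}\label{sec:background}

We first describe the discrepancy used to compare distributions, and then the one used to compare point sets.

\subsection{Maximum Mean Discrepancy}

Let $k$ be a bounded kernel on $\R^d$ with reproducing kernel Hilbert space $\mathcal H_k$. Writing $\P(f)$ for $\int f\,d\P$, the MMD is
\[
\MMD(\P,\Q)=\sup_{\|f\|_{\mathcal H_k}\le1}|\P(f)-\Q(f)|=\Big(\iint k\,d(\P-\Q)\,d(\P-\Q)\Big)^{1/2}.
\]
Let $\Q^m$ be the empirical measure of a dataset. Then
$|\MMD(\P_\theta,\Q^m)-\MMD(\P^n_\theta,\Q^m)|\le\MMD(\P_\theta,\P^n_\theta)$, with equality when $\Q^m=\P^n_\theta$. Hence $\MMD(\P_\theta,\P^n_\theta)$ is exactly the worst-case error, over datasets, in the objective used for inference.

\subsection{Quasi-Monte Carlo Point Sets}

A point set is a list $u_1,\ldots,u_n\in(0,1)^d$, with repetitions allowed. Its star discrepancy is
\[
D^*=\sup_{x\in[0,1]^d}\Big|\frac1n\#\{i:u_i\in[0,x)\}-\prod_{j=1}^dx_j\Big|,
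\]
which is always at least $1/(2n)$. As in \cite{NMB}, a family of point sets indexed by $n$ is called \emph{QMC} if $D^*=O(n^{-1}(\log n)^\alpha)$ for some $\alpha>0$. A random family is called \emph{RQMC} if each $u_i$ is uniformly distributed and such a bound holds almost surely with a deterministic constant. Halton points are QMC with $\alpha=d$ \cite{DP}. A uniform shift modulo one multiplies $D^*$ by at most $4^d$, and so makes them RQMC.

\section{Optimal Sample Complexity with Quasi-Monte Carlo}\label{sec:results}

Section~\ref{sec:assumptions} sets out the assumptions. Deterministic point sets are treated in Section~\ref{sec:qmc} and randomised ones in Section~\ref{sec:rqmc}.

\paragraph{Notation} The standard normal distribution function is $\Phi$, and $\Phi^{-1}$ acts on vectors coordinatewise. We write $\|\Sigma\|$ for the largest eigenvalue of a covariance matrix, $|\cdot|$ for the Euclidean norm, and $x_+=\max(x,0)$.

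\subsection{Technical Assumptions}\label{sec:assumptions}

\begin{assumption}\label{ass:model}
The model is $\P_\theta=\mathcal N(\mu,\Sigma)$ on $\R^d$ with $\Sigma$ positive definite. The generator is $G_\theta(u)=\mu+\Sigma^{1/2}\Phi^{-1}(u)$, and $\P^n_\theta=\frac1n\sum_{i=1}^n\delta_{G_\theta(u_i)}$. The kernel is $k(x,x')=\exp(-|x-x'|^2/\sigma^2)$. We put $\ell=\sigma/\|\Sigma\|^{1/2}$.
\end{assumption}

The case $\mu=0$, $\Sigma=I$ is the Gaussian example in Section 4.1 of \cite{NMB}. We regard $d,\sigma,\Sigma$ as fixed, and constants may depend on them. Point sets will be required to satisfy $D^*\le e^\beta/n$, with $\beta$ in the following range.

\begin{assumption}[with constant $C_0$]\label{ass:budget}
We have $n\ge3$ and $C_0\log\log n\le\beta\le C_0^{-1}\log n$.
\end{assumption}

The lower end corresponds to QMC point sets with exponent $\alpha=C_0$. The upper end allows $D^*$ to exceed $1/n$ by a small power of $n$.

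\subsection{Sample Complexity for Deterministic Point Sets}\label{sec:qmc}

As a benchmark, we record that the rate in Theorem 1 of \cite{NMB} extends to the Gaussian generator at a logarithmic cost. This is a routine truncation argument in the spirit of \cite{Owen2006}.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass:model}, every point set with $n\ge3$ satisfies $\MMD(\P_\theta,\P^n_\theta)\le C(\log n)^{d/2}D^*$.
\end{proposition}

This bound suggests making $D^*$ as small as possible. The next theorem shows what is lost by doing so. Let $e(n,\beta)$ be the infimum of $\MMD(\P_\theta,\P^n_\theta)$ over point sets with $D^*\le e^\beta/n$.

\begin{theorem}\label{thm:qmc}
Suppose Assumption~\ref{ass:model} holds and let $\varepsilon\in(0,1)$. There is $C_0$ such that, under Assumption~\ref{ass:budget},
\[
n^{-1}e^{-(1+\varepsilon)\Gamma}\le e(n,\beta)\le n^{-1}e^{-(1-\varepsilon)\Gamma},
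\qquad \Gamma=\Big(\frac{3\ell\beta}{2\pi}\Big)^{2/3}(\log n)^{1/3}.
\]
The upper bound is achieved by changing at most $e^\beta$ points of a shifted Halton set. The same point set achieves it for all means and all covariances of norm at most $\sigma^2/\ell^2$.
\end{theorem}

Taking $\beta$ to be a large multiple of $\log\log n$, and using Proposition~\ref{prop:basic}, gives the following.

\begin{corollary}\label{cor:qmc}
Under Assumption~\ref{ass:model}, every QMC family satisfies, for some $C$ and all large $n$,
\[
\MMD(\P_\theta,\P^n_\theta)\ge n^{-1}\exp\big(-C(\log n)^{1/3}(\log\log n)^{2/3}\big).
\]
In particular $\MMD(\P_\theta,\P^n_\theta)=n^{-1+o(1)}$. Conversely, for every $C$ there is a QMC family satisfying the reverse inequality for all large $n$.
\end{corollary}

At the other end of the range, $D^*\le n^{-1+\delta}$ permits a best MMD exponent of $1+(1+o(1))(3\ell\delta/2\pi)^{2/3}$, where $n\to\infty$ and then $\delta\to0$. A small loss in the exponent of the star discrepancy therefore buys a much larger gain in that of the MMD. The leading constant does not depend on $d$.

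The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. Informally, an error of $n^{-1}e^{-A}$ requires the Fourier transform of the sampling error to be damped by $\exp(-(A-\ell^2\xi^2/8)_+)$. This parabola has area of order $A^{3/2}$. The obstacle lies near the radius $R=\sqrt{2\log n}$, in the shell where the Gaussian tail falls from $e^\beta/n$ to $1/n$. Inside this shell the star discrepancy restricts the error, and outside it there are essentially no points. Applying the maximum principle to Laplace transforms on a strip of width $R$ shows that the shell can accommodate an area of $4R\beta/\pi$ and no more.

\subsection{Sample Complexity for Randomised Point Sets}\label{sec:rqmc}

For smooth integrands on the cube, scrambling improves the rate of a net to nearly $n^{-3/2}$ \cite{Owen1997}. Corollary~\ref{cor:qmc} excludes such a rate for the MMD here, since it applies to almost every realisation. In fact randomisation has a cost. Let $e^{\rm ran}(n,\beta)$ be the infimum of $\E[\MMD(\P_\theta,\P^n_\theta)]$ over random point sets in which each $u_i$ is uniform and $D^*\le e^\beta/n$ almost surely.

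\begin{theorem}\label{thm:rqmc}
Suppose Assumption~\ref{ass:model} holds. There are $c,C,C_0>0$ such that, under Assumption~\ref{ass:budget},
\[
n^{-1}e^{-CX}\le e^{\rm ran}(n,\beta)\le n^{-1}e^{-cX},\qquad X=\beta^{4/5}(\log n)^{1/5}.
\]
\end{theorem}

\begin{corollary}
Under Assumption~\ref{ass:model}, every RQMC family satisfies, for some $C$ and all large $n$,
\[
\E[\MMD(\P_\theta,\P^n_\theta)]\ge n^{-1}\exp\big(-C(\log n)^{1/5}(\log\log n)^{4/5}\big).
\]
For every $C$ there is an RQMC family satisfying the reverse inequality for all large $n$.
\end{corollary}

The two theorems differ because uniform marginals force an occasional point well beyond radius $R$. The farther out it lies, the less of its contribution the other points can cancel. The quantity $X$ balances the rarity of such a point against the error it causes.

\section{Conclusion}\label{sec:conclusion}

For the Gaussian model and kernel, the power $n^{-1}$ obtained in \cite{NMB} for regular generators is attained by every QMC point set and improved by none. What can be gained is a subpolynomial factor, which Theorems~\ref{thm:qmc} and~\ref{thm:rqmc} identify. With this generator, a better power requires unequal weights or a polynomially larger star discrepancy.

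The constant $C_0$ in our proofs is large and the constructions are not algorithms, so we make no claim about practical sample sizes. For QMC exponents $\alpha<C_0$ we have lower bounds but no matching construction. The sharp constant in Theorem~\ref{thm:rqmc} also remains open.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

Appendix~\ref{app:background} states the three known results that we use. Appendix~\ref{app:proofs} contains the proofs.

\section{Additional Background}\label{app:background}

The first result is the maximum principle for $\log|F|$, written with the Poisson kernel of a strip,
\[
S(a,t)=\frac{\sin\pi a}{2(\cosh\pi t+\cos\pi a)},\qquad 0<a<1,\ t\in\R .
\]
Note that $S(a,t)\le\frac12\tan(\pi a/2)$, and that $S(a,t)\sim\pi a/4$ as $(a,t)\to0$.

\begin{lemma}[see Chapter 4 in \cite{Ransford}]\label{lem:strip}
Let $F$ be bounded and continuous on $0\le\operatorname{Re}s\le T$ and holomorphic inside. Suppose that $|F|\le M$ on $\operatorname{Re}s=T$ and $|F(i\xi)|\le Me^{\varphi(\xi)}$ for $\xi\in\R$, where $\varphi$ is bounded and continuous. Then for $a\in(0,1)$ and $\tau\in\R$,
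\[
|F(T(1-a+i\tau))|\le M\exp\int_\R\varphi(Tt)S(a,t-\tau)\,dt .
\]
\end{lemma}

\begin{lemma}[Markov's inequality on a ball \cite{Kellogg}]\label{lem:markov}
Let $P$ be a real polynomial of degree at most $K\ge1$ and $B\subset\R^d$ a ball of radius $r$. Then $\sup_B|\nabla P|\le K^2r^{-1}\sup_B|P|$. Consequently $\sup_B|P|\le C_dK^{2d}|B|^{-1}\int_B|P|$.
\end{lemma}

\begin{lemma}[Theorem 4 in \cite{Kane}]\label{lem:kane}
Let $\rho$ be a Borel probability measure on a path-connected space. Let $V_0$ be a space of bounded continuous functions with $\rho$-mean zero, of finite dimension $m>0$. Put $\kappa=\sup_{f\in V_0\setminus\{0\}}\sup f/|\inf f|$. For every integer $N>(m-1)(\kappa+1)$ there are $N$ points, not necessarily distinct, over which every $f\in V_0$ sums to zero.
\end{lemma}

\section{Proof of Theoretical Results}\label{app:proofs}

Throughout, $L=\log n$ and $R=\sqrt{2L}$. We write $\gamma=\mathcal N(0,I_d)$, $z_i=\Phi^{-1}(u_i)$, $\nu=\frac1n\sum_i\delta_{z_i}$ and $\Delta=\nu-\gamma$, and abbreviate $\MMD(\P_\theta,\P_\theta^n)$ to $\MMD$.

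Positive constants $c,C$ may depend on $d,\sigma,\Sigma$ and on a parameter $\eta\in(0,1/10)$, but not on $n$, $\beta$ or $C_0$. The constant $C_0$ is chosen last. Taking it large forces $n$ to be large, and makes any fixed factor $L^C$ or $e^{C\beta^2/L}$ smaller than any fixed factor $e^{c\beta}$. We use this without further comment.

\subsection{Preliminary Results}

For $A,T>0$ define
\[
\omega_A(\xi)=\Big(A-\frac{\ell^2\xi^2}{8}\Big)_+,\qquad
\Gamma_T=\Big(\frac{3\ell T\beta}{2\sqrt2\,\pi}\Big)^{2/3}.
\]
Then $\Gamma_R=\Gamma$. Since $\int\omega_A=8\sqrt2A^{3/2}/(3\ell)$,
\begin{equation}\label{eq:area}
\int_\R\omega_A(Tt)\,dt=\frac4\pi\,\beta\,(A/\Gamma_T)^{3/2}.
\end{equation}
Under Assumption~\ref{ass:budget}, both $\beta/\Gamma$ and $\Gamma/L$ tend to zero as $C_0\to\infty$.

\begin{lemma}\label{lem:KH}
We have $(\nu+\gamma)(\R^d\setminus[-R,R]^d)\le CD^*$. If $f$ is smooth and its partial derivatives of orders $0,\ldots,d$ are bounded by $M$, then $|\Delta(f)|\le CML^{d/2}D^*$.
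\end{lemma}

\begin{proof}
The $\gamma$-mass outside the cube is at most $d/n\le2dD^*$, and the $\nu$-mass exceeds it by at most $2^dD^*$. Let $\psi$ be a smooth cutoff with bounded derivatives, equal to one on the cube and supported in $[-R-1,R+1]^d$. The first claim bounds $\Delta(f(1-\psi))$. For the other part,
\[
\Delta(f\psi)=(-1)^d\int\partial_1\cdots\partial_d(f\psi)(z)\,\Delta(\{x:x_j<z_j\ \forall j\})\,dz,
\]
and the last factor is at most $D^*$ in absolute value.
\end{proof}

Let $\F$ be the space of entire functions on $\mathbb C^d$ that are real on $\R^d$ and have finite norm
\[
\|f\|_*=\sup_{x,y\in\R^d}|f(x+iy)|e^{-2|y|^2/\ell^2}.
\]
Note that $\|1\|_*=1$. The dual norm is denoted by $\|\cdot\|^*$.

\begin{lemma}\label{lem:entire}
For every mean and every covariance of norm at most $\sigma^2/\ell^2$, we have $\MMD\le\|\Delta\|^*$. Moreover, there is an integer $K\le CL$ such that each $f$ with $\|f\|_*\le1$ is within $n^{-2}$ of a polynomial of degree at most $K$ on $\{z\in\R^d:|z|\le R\}$.
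\end{lemma}

\begin{proof}
The spectral measure of $k$ is $\mathcal N(0,2\sigma^{-2}I)$. A function in the unit ball of $\mathcal H_k$ thus has the form $f(x)=\E[h(\xi)e^{i\xi\cdot x}]$, where $\xi$ has this law and $\E|h(\xi)|^2\le1$. By Cauchy--Schwarz, $|f(x+iy)|\le e^{2|y|^2/\sigma^2}$. Hence $\|f(\mu+\Sigma^{1/2}\cdot)\|_*\le1$, which proves the first claim.

If $\|f\|_*\le1$ and $|z|\le R$, then $|f(tz)|\le e^{16L/\ell^2}$ for complex $|t|\le2$. The Taylor remainder of degree $K$ at $t=1$ is therefore at most $2^{-K}e^{16L/\ell^2}$.
\end{proof}

By Cauchy's estimates, functions with $\|f\|_*\le1$ have uniformly bounded derivatives of each fixed order on $\R^d$. Lemmas~\ref{lem:KH} and~\ref{lem:entire} therefore prove Proposition~\ref{prop:basic}.

\subsection{Proof of the Lower Bounds}\label{app:lower}

Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\|\Sigma\|$. Both lower bounds come from the following result.

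\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1/10)$ there is $C_0$ with the following property. Let $D^*\le e^\beta/n$, $\beta\ge C_0\log L$, $n\ge3$ and $\sqrt{C_0\beta}\le T\le R$. Suppose that either $T=R$, or $v\cdot z_i\ge R+2\beta/T$ for some $i$. Then
\[
\MMD\ge n^{-1}e^{-A},\qquad A=(1+5\eta)^{2/3}\,\Gamma_T .
\]
\end{theorem}

\begin{proof}
The hypotheses give $\beta\le2L/C_0$ and $1\le A\le L$. Assume for contradiction that $\MMD<n^{-1}e^{-A}$.

\emph{Step 1: reduction to one dimension.} In the variable $z$ the kernel is $\tilde k(z-z')$, where $\tilde k(z)=\exp(-z^\top\Sigma z/\sigma^2)$. Testing with $\tilde k(\cdot-z_i)$ gives $\MMD\ge1/n-Ce^{-c|z_i|^2}$, so $|z_i|\le C\sqrt L$ for all $i$.

The function $j=\tilde k^2$ satisfies $j*j=c\tilde k$, whence $\|\Delta*j\|_2=C\,\MMD$. Outside a ball of radius $C\sqrt L$, the integral of $|\Delta*j|$ is at most $n^{-2}$. Cauchy--Schwarz on that ball then gives $\|\Delta*j\|_1\le CL^{d/4}n^{-1}e^{-A}$. As $\hat\jmath(\xi v)=ce^{-\ell^2\xi^2/8}$, we obtain
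\begin{equation}\label{eq:fourier}
|\widehat\Delta(\xi v)|\le CL^{d/4}n^{-1}e^{-A+\ell^2\xi^2/8},\qquad\xi\in\R .
\end{equation}

Put $D=e^\beta/n$ and $x_0=\sqrt{2(L-\beta)}$, so that $e^{-x_0^2/2}=D$ and $\sqrt L\le x_0\le R$. Let $U$ have a fixed smooth density supported in $[0,1]$. Let $p$ and $q$ be $D^{-1}$ times the densities of $v\cdot Z-x_0+U/L$, where $Z$ is independent of $U$ and has law $\nu$ and $\gamma$ respectively. Set $h=p-q$.

Lemma~\ref{lem:KH} shows that $|h|\le CL^{3d/2+1}$, and that $p+q$ has mass at most $C$ outside $[-CR,CR]$. With $\Lambda=L^{2d+2}$, this and \eqref{eq:fourier} give
\begin{equation}\label{eq:h}
\|h\|_1\le\Lambda,\qquad|\hat h(\xi)|\le\Lambda e^{-\omega_A(\xi)}.
\end{equation}
A direct calculation gives
\begin{equation}\label{eq:q}
\int_\R q(y)e^{x_0y}dy=\E e^{x_0U/L}\le2,\qquad q(y)e^{x_0y}\ge ce^{-y^2/2}\quad(y\ge0).
\end{equation}

\emph{Step 2: choice of a strip.} The function $m(s)=\int_0^\infty p(y)e^{sy}dy$ is continuous and nondecreasing, and $m(0)\le\Lambda+2<3\Lambda$. If $m(x_0)\le3\Lambda$, let $W=x_0$. Otherwise let $W\in(0,x_0)$ solve $m(W)=3\Lambda$. In both cases
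\begin{equation}\label{eq:tilt}
\int_\R|h(y)|e^{Wy}dy\le5\Lambda .
\end{equation}
A point with $v\cdot z_i=x_0+y$, $y\ge0$, contributes at least $e^{Wy-\beta}$ to $m(W)$. Therefore
\begin{equation}\label{eq:support}
Wy\le\beta+\log(3\Lambda)+1\le(1+\eta)\beta\qquad\text{for }y\in\operatorname{supp}p .
\end{equation}
Under either hypothesis of the theorem, it follows that $W\le T$.

\emph{Step 3: smoothed partial integrals are small.} Define
\[
I(Y)=\int_\R h(y)e^{Wy}\,\Phi\Big(\frac{Y-Wy}{\sqrt\beta}\Big)dy,\qquad
\Psi(s)=\int_\R h(y)e^{sy}dy .
\]
We claim that
\begin{equation}\label{eq:small}
|I(Y)|\le C\Lambda e^{-c\beta}\qquad\text{for }Y\le(1+3\eta)\beta .
\end{equation}
For $\operatorname{Re}\zeta>0$ we have $\int\Phi(t/\sqrt\beta)e^{-\zeta t}dt=e^{\beta\zeta^2/2}/\zeta$. Fourier inversion gives, for any $a\in(0,1)$,
\begin{equation}\label{eq:inversion}
I(Y)=\frac1{2\pi}\int_\R\Psi(W(1-\zeta))\,e^{\zeta Y+\beta\zeta^2/2}\,\frac{d\tau}{\zeta},\qquad\zeta=a+i\tau .
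\end{equation}
Choose $\delta\in(0,\eta)$, depending only on $\eta$, such that with $a=\delta^2/10$,
\[
S(a,t)\ge\frac{\pi a}4\cdot\frac{1+4\eta}{1+5\eta}\qquad\text{for }|t|\le2\delta .
\]
Since $W\le T$, we have $\omega_A(Wt)\ge\omega_A(Tt)$. The latter function is supported in $|t|\le C(\beta/T^2)^{1/3}\le\delta$, and by \eqref{eq:area} its integral is $\frac4\pi(1+5\eta)\beta$. Lemma~\ref{lem:strip}, with the boundary bounds \eqref{eq:h} and \eqref{eq:tilt}, now yields
\[
|\Psi(W(1-\zeta))|\le
\begin{cases}5\Lambda e^{-(1+4\eta)a\beta},&|\tau|\le\delta,\\ 5\Lambda,&|\tau|>\delta.\end{cases}
\]
Also $|e^{\zeta Y+\beta\zeta^2/2}|\le\exp\big((1+3\eta)a\beta+\beta(a^2-\tau^2)/2\big)$. The integrand in \eqref{eq:inversion} is thus at most $C\Lambda e^{-\eta a\beta/2}$ for $|\tau|\le\delta$. For $|\tau|>\delta$ it is at most $C\Lambda e^{2a\beta-\beta\tau^2/2}\le C\Lambda e^{-\beta\tau^2/4}$. This proves \eqref{eq:small}.

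\emph{Step 4: contradiction.} Put $Y_1=(1+2\eta)\beta$ and $Y_2=(1+3\eta)\beta$. By \eqref{eq:support}, the factors $\Phi(\cdot)$ in $I(Y_1)$ and $I(Y_2)$ are at least $1-e^{-\eta^2\beta/2}$ on the support of $p$.

If $W<x_0$, split $I(Y_1)$ at $y=0$. By \eqref{eq:h} and \eqref{eq:q},
\[
I(Y_1)\ge3\Lambda(1-e^{-\eta^2\beta/2})-2-\Lambda\ge1,
\]
contradicting \eqref{eq:small}. If $W=x_0$, write
\[
I(Y_1)-I(Y_2)=\int_\R(q-p)(y)\,e^{x_0y}\Big[\Phi\Big(\frac{Y_2-x_0y}{\sqrt\beta}\Big)-\Phi\Big(\frac{Y_1-x_0y}{\sqrt\beta}\Big)\Big]dy .
\]
The bracket is nonnegative. It is at most $e^{-\eta^2\beta/2}$ on the support of $p$, and at least $1/4$ when $Y_1\le x_0y\le Y_2$. By \eqref{eq:q} and \eqref{eq:tilt},
\[
I(Y_1)-I(Y_2)\ge cR^{-1}e^{-2\beta^2/L}-7\Lambda e^{-\eta^2\beta/2}.
\]
For large $C_0$ this again contradicts \eqref{eq:small}.
\end{proof}

\subsubsection{Lower Bound in Theorem~\ref{thm:qmc}}

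Apply Theorem~\ref{thm:lower} with $T=R$ and $(1+5\eta)^{2/3}\le1+\varepsilon$. \qed

\subsubsection{Lower Bound in Theorem~\ref{thm:rqmc}}

Take $\eta=1/20$ and $T=R^{3/5}\beta^{1/5}\le R$. The ratio $T^2/\beta=(2L/\beta)^{3/5}$ is as large as Theorem~\ref{thm:lower} requires once the constant in Assumption~\ref{ass:budget} is large. Both $\Gamma_T$ and $R\beta/T$ are constant multiples of $X$.

Let $N$ count the points with $v\cdot z_i\ge R+2\beta/T$. Apply Lemma~\ref{lem:KH} to a smooth function of $v\cdot z$ that rises from $0$ at $R-1/L$ to $1$ at $R$. This gives $N\le C+L^Ce^\beta\le e^{2\beta}$ almost surely. Since the marginals are uniform,
\[
\E N=n\big(1-\Phi(R+2\beta/T)\big)\ge cR^{-1}\exp\big(-2R\beta/T-2\beta^2/T^2\big).
\]
As $\beta\le X$, we get $\Pr(N\ge1)\ge e^{-2\beta}\E N\ge e^{-CX}$. On this event, Theorem~\ref{thm:lower} gives $\MMD\ge n^{-1}e^{-CX}$. Taking expectations completes the proof. \qed

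\subsection{Proof of the Upper Bounds}\label{app:upper}

We remove a few points from a shifted Halton set and place them anew so as to cancel the error. Define radii $r_0<r<R$ by
\[
r_0^2=2L-2(1-\eta)\beta,\qquad r^2=2L-2\eta\beta,
\]
and let $B=\{|z|\le r\}$ and $y_1=r-r_0$. Since $r_0y_1+y_1^2/2=(1-2\eta)\beta$,
\begin{equation}\label{eq:y1}
y_1^2\le\beta^2/L,\qquad r_0y_1\ge(1-3\eta)\beta .
\end{equation}
Fix a smooth nondecreasing $\chi_0$ with $\chi_0(t)=e^t$ for $t\le-1$ and $\chi_0(t)=1$ for $t\ge0$. A point at $z$ will be removed with probability $\chi(z)=\chi_0((|z|^2-r_0^2)/2)$.

Let $\Pi=n\chi\gamma$ and $\Pi_0=e^{(1-\eta)\beta}$. The density $\Pi(z)$ is within constant factors of $\Pi_0\min(1,e^{-(|z|^2-r_0^2)/2})$. Hence
\begin{equation}\label{eq:Pi}
\inf_{z\in B}\Pi(z)\ge ce^{\eta\beta},\qquad
\Pi_0\le\Pi(B)\le\Pi(\R^d)\le L^C\Pi_0,\qquad
\Pi(B^c)\le L^Ce^{\eta\beta}.
\end{equation}
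Let $V$ be the space of real polynomials of degree at most $K$, with $K$ as in Lemma~\ref{lem:entire}.

\subsubsection{Moving Mass into the Ball}

The next lemma replaces a unit mass outside $B$ by a signed density on $B$. It rests on an analogue for $\F$ of the restricted-range inequalities for weighted polynomials \cite{MS}.

\begin{lemma}\label{lem:sweep}
Let $A>0$ satisfy $\beta_A:=(1+\eta)\beta(A/\Gamma)^{3/2}\le(1-6\eta)\beta$, and let $a\in(0,1)$. For $|z|=r_0+y$ put
\[
H(z)=L^C\exp\Big(\frac{y_1^2}2+\frac{y^2}4+(1-a)r_0y+\frac2\pi\beta_A\tan\frac{\pi a}2\Big),
\]
with a sufficiently large $C$ independent of $A$ and $a$. There are functions $g_z$ on $B$, depending measurably on $z\in B^c$, such that
\[
\int_Bg_z\,d\Pi=1,\qquad|g_z|\le H(z)/\Pi_0,\qquad\|\delta_z-g_z\Pi\|^*\le H(z)e^{-A}.
\]
\end{lemma}

\begin{proof}
Let $\|f\|_*\le1$ and $M=\Pi_0^{-1}\int_B|f|\,d\Pi+e^{-A}$. Steps 1--3 show that $|f(z)|\le H(z)M$. Note that $A\le\Gamma$, so $A/L$ is as small as we wish.

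\emph{Step 1: a bound inside $B$.} Each $x\in B$ lies in a ball $B'\subset B$ of radius $1/L$, on which the density of $\Pi$ varies by a bounded factor. Approximate $f$ by an element of $V$ using Lemma~\ref{lem:entire}, and apply Lemma~\ref{lem:markov} on $B'$. This gives
\begin{equation}\label{eq:inside}
|f(x)|\,\Pi(x)/\Pi_0\le L^CM,\qquad x\in B .
\end{equation}

\emph{Step 2: growth along a ray.} Choose a constant $b\ge2$ such that $\ell_1$, defined by $\ell_1^{-2}=\ell^{-2}+(2b^2)^{-1}$, satisfies $\ell_1\ge\ell/\sqrt{1+\eta}$. For large $C_0$ we also have $r_0\ge R/\sqrt{1+\eta}$. Put
\[
g(y)=f\big((r_0+y)z/|z|\big)e^{-y^2/b^2},\qquad
M_1=\int_\R|g(y)|e^{-r_0y_+}dy+e^{-A}.
\]
We have $|g(y+it)|\le e^{2t^2/\ell_1^2-y^2/b^2}$. Shifting the contour by $\ell_1^2|\xi|/4$ gives $|\hat g(\xi)|\le Ce^{-\ell_1^2\xi^2/8}$.

Let $F(s)=\int_0^\infty g(y)e^{-sy}dy$. Then $|F|\le M_1$ on $\operatorname{Re}s=r_0$, and
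\[
|F(i\xi)|\le|\hat g(\xi)|+\int_{-\infty}^0|g|\le CM_1\exp\big((A-\ell_1^2\xi^2/8)_+\big).
\]
By \eqref{eq:area}, $\int(A-\ell_1^2r_0^2t^2/8)_+dt\le\frac4\pi\beta_A$. Lemma~\ref{lem:strip} therefore bounds $|F|$ on $\operatorname{Re}s=(1-a)r_0$ by
\[
M_2=CM_1\exp\Big(\frac2\pi\beta_A\tan\frac{\pi a}2\Big).
\]
In other words, if $u(y)=g(y)e^{-(1-a)r_0y}$, then the Fourier transform of $u1_{(0,\infty)}$ is bounded by $M_2$.

We turn this into a pointwise bound. Fix $y\ge0$. On the complex disc of radius $2$ about $y$ we have $|u|\le Ce^{2r_0}$. So a Taylor polynomial $P$ of degree $O(L)$ is within $1/n\le M_2$ of $u$ on $[y,y+1]$. Let $\|P\|$ be its supremum norm there. Let $\varphi(t)=P(t)(t-y)(y+1-t)$ on that interval, and $\varphi=0$ elsewhere. Lemma~\ref{lem:markov} and Parseval's identity give
\[
\int P\varphi\ge L^{-C}\|P\|^2,\qquad
\Big|\int u\varphi\Big|\le M_2\|\hat\varphi\|_1\le CM_2(\|\varphi\|_2+\|\varphi'\|_2)\le L^CM_2\|P\| .
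\]
Thus $\|P\|\le L^CM_2$. We have shown that, for all $y\ge0$ and all $a\in(0,1)$,
\begin{equation}\label{eq:ray}
|g(y)|\le L^CM_1\exp\Big((1-a)r_0y+\frac2\pi\beta_A\tan\frac{\pi a}2\Big).
\end{equation}

\emph{Step 3: comparing $M_1$ with $M$.} Fix $a_0\in(0,1)$, depending only on $\eta$, with $\frac2\pi\tan(\pi a_0/2)\le(1+\eta)a_0$. By \eqref{eq:y1},
\begin{equation}\label{eq:a0}
\frac2\pi\beta_A\tan\frac{\pi a_0}2-a_0r_0y_1\le-2\eta a_0\beta .
\end{equation}
We split the integral defining $M_1$ into three ranges. By \eqref{eq:ray} with $a=a_0$, the range $y>y_1$ contributes at most $L^Ce^{-2\eta a_0\beta}M_1\le M_1/2$. By \eqref{eq:inside}, the range $-r_0\le y\le y_1$ contributes at most $L^Ce^{y_1^2/2}M$. The range $y<-r_0$ contributes at most $Ce^{-r_0^2/b^2}\le e^{-A}$. Hence $M_1\le L^Ce^{y_1^2/2}M$. Together with \eqref{eq:ray} and homogeneity, this gives
\[
|f(z)|\le H(z)\Big(\Pi_0^{-1}\int_B|f|\,d\Pi+e^{-A}\|f\|_*\Big),\qquad f\in\F .
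\]

\emph{Step 4: duality.} Embed $\F$ in $L^1(B,\Pi)\oplus\F$ by $f\mapsto(f|_B,f)$. The Hahn--Banach theorem gives $g_z$ with the two stated bounds. Testing on $f=1$ shows that $|1-\int g_z\,d\Pi|\le H(z)e^{-A}$. Since $\Pi(B)\ge\Pi_0$, adding a constant to $g_z$ makes its integral one and at most doubles both bounds. Finally, $H$ is positive and continuous, and $z\mapsto\delta_z$ is continuous for $\|\cdot\|^*$. At the cost of another factor of two, we may therefore take $z\mapsto g_z$ constant on the cells of a countable Borel partition. These factors are absorbed into $L^C$.
\end{proof}

\subsubsection{Replacing a Density by Equally Weighted Points}

For Theorem~\ref{thm:rqmc} we need an unbiased version of Lemma~\ref{lem:kane}. Let $\lambda$ be the uniform probability measure on $B$.

\begin{lemma}\label{lem:design}
There is an integer $N_1\le L^C$ with the following property. If $\rho\ge3N_1\lambda$ is a measure on $B$ of integer mass $N$, then there are random points $x_1,\ldots,x_N\in B$ such that $\E\sum_i\delta_{x_i}=\rho$ and, almost surely,
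\begin{equation}\label{eq:design}
\Big|\sum_iP(x_i)-\rho(P)\Big|\le n^{-2}\sup_B|P|\qquad\text{for all }P\in V .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: cancelling a small error.} Let $\varsigma$ be the uniform distribution on the sphere of radius $r$ in $\R^{d+2}$. Its projection onto the first $d$ coordinates is $\lambda$. Let $1,Y_1,\ldots,Y_m$ be an orthonormal basis in $L^2(\varsigma)$ of the polynomials of degree at most $K$. Then $\dim V\le m+1\le L^C$. By rotation invariance $\sum_jY_j^2=m$. It follows that $|Y_j|\le\sqrt m$, and that $\sup|P|\le(m+1)\varsigma(|P|)$ for all these polynomials.

For $|t|\le1$, the probability measure $(1+tY_j/(2\sqrt m))\varsigma$ dominates $\varsigma/2$. In Lemma~\ref{lem:kane} it therefore has $\kappa+1\le2(m+1)$. So there is a configuration $\mathcal C(j,t)$ of $N_0=4(m+1)^2$ points over which $Y_j$ sums to $N_0t/(2\sqrt m)$ and every other $Y_i$ sums to zero. Choose $J=O(L)$ with $N_02^{-J}\le n^{-2}$, and put $N_1=N_0mJ$.

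Let $\epsilon$ be a finitely supported signed measure on $B$ with mass zero and total variation at most $m+1$. Lift its atoms to the sphere. Draw a uniformly random rotation $O$, and set $t_j=2\sqrt m\,\epsilon(Y_j\circ O^{-1})/N_0\in[-1/2,1/2]$. The sums $\sum_{l=1}^J\pm2^{-l}$ form a grid of spacing $2^{1-J}$ whose range includes this interval. Round each $t_j$ randomly and without bias to an adjacent grid point $\sum_ls_{jl}2^{-l}$.

Take all the configurations $O\,\mathcal C(j,s_{jl}2^{-l})$ together and project them to $B$. This gives a counting measure $\mathcal M$ of mass $N_1$. Expanding $P\in V$ in the basis $1,Y_j\circ O^{-1}$ and using Cauchy--Schwarz,
\[
|\mathcal M(P)-N_1\lambda(P)-\epsilon(P)|\le n^{-2}\sup_B|P|,\qquad
\E\mathcal M(P)=N_1\lambda(P)+\epsilon(P).
\]
Moreover $\E\mathcal M\le2N_1\lambda$. Indeed, the configurations for both choices of every sign form a fixed list of $2N_1$ points, and $O$ makes each of them uniform.

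\emph{Step 2: obtaining the exact mean.} The $N$-tuples satisfying \eqref{eq:design} form a compact set. The mean counting measures of laws on this set form a convex, weak-$*$ compact set. By separation, it suffices to find for each $\psi\in C(B)$ one such law with $\E\sum_i\psi(x_i)\le\rho(\psi)$.

Minimise $\rho'(\psi)$ over nonnegative measures $\rho'$ on $B$ that agree with $\rho-N_1\lambda$ on $V$. The minimum is attained by compactness. Since $\rho-N_1\lambda$ has full support, its moment vector is interior to the moment cone. The minimum value is a convex, positively homogeneous function of that vector. A subgradient is a polynomial $P\in V$ such that $\psi-P$ is nonnegative and vanishes on the support of a minimiser $\rho'$. By Carath\'eodory's theorem we may assume that $\rho'$ has at most $\dim V$ atoms.

Round the masses of $\rho'$ to adjacent integers, keeping the total $N-N_1$, and call the result $\rho''$. Apply Step 1 with $\epsilon=\rho'-\rho''$. The counting measure $\rho''+\mathcal M$ satisfies \eqref{eq:design}, and its mean agrees with $\rho$ on $V$. Hence
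\[
\E(\rho''+\mathcal M)(\psi)-\rho(\psi)=\E\mathcal M(\psi-P)-\rho(\psi-P)\le(2N_1\lambda-\rho)(\psi-P)\le0 .\qedhere
\]
\end{proof}

\subsubsection{The Construction}

The point set, described in the variable $z$, has three parts.

\paragraph{Retained points} Let $z_1',\ldots,z_n'$ be the image under $\Phi^{-1}$ of a uniformly shifted Halton set. We thin it by the linear-algebraic rounding of \cite{BF,DT}. Consider the polytope of vectors $w\in[0,1]^n$ such that $w_i=0$ whenever $z_i'\notin B$ and
\[
\sum_iw_iP(z_i')=\sum_i(1-\chi(z_i'))P(z_i')\qquad\text{for all }P\in V .
\]
It contains $(1-\chi(z_i'))_i$, and each vertex has at most $\dim V$ fractional coordinates. Choose a random vertex whose mean is this vector, and round its fractional coordinates to $0$ or $1$ without bias. Retain the points with $w_i=1$, and let $\mathcal M_1$ be their counting measure. It is supported in $B$, and $\E\mathcal M_1=n(1-\chi)\gamma$.

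Let $g_1\in V$ represent the functional $n(1-\chi)\gamma-\mathcal M_1$ on $V$ for the inner product of $L^2(B,dz)$. Lemma~\ref{lem:KH} applied to $(1-\chi)P$, together with Lemma~\ref{lem:markov}, bounds this functional by $L^C\sup_B|P|$. Another application of Lemma~\ref{lem:markov} gives $\sup_B|g_1|\le L^C$. By linearity, $\E g_1=0$. The number of removed points is
\[
n-\mathcal M_1(B)=\Pi(\R^d)+\int_Bg_1\,dz\le e^\beta/2 .
\]
Wherever these points are placed, the final set has $D^*\le CL^d/n+e^\beta/(2n)\le e^\beta/n$.

\paragraph{Outer points} Let $\mathcal M_2$ be a counting measure on $B^c$, and let $g_z$, $z\in B^c$, be functions on $B$ with $\int g_z\,d\Pi=1$. Both are specified below. Put
\[
\Xi=\mathcal M_2-\Pi|_{B^c},\qquad g_2=-\int g_z\,\Xi(dz).
\]
In each application we will check that $|g_2|\le1/4$.

\paragraph{Correcting points} Define $\rho=(1+g_2)\Pi|_B+g_1\,dz$ on $B$. Its mass is the integer $n-\mathcal M_1(B)-\mathcal M_2(B^c)$, and $\rho\ge3N_1\lambda$ by \eqref{eq:Pi}. Let $\mathcal M_3$ be the counting measure supplied by Lemma~\ref{lem:design}, conditionally on $\rho$. Its law can be selected measurably in $\rho$, since the admissible laws form nonempty compact sets with closed graph.

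\medskip
The final point set has $n\nu=\mathcal M_1+\mathcal M_2+\mathcal M_3$, and
\[
n\Delta=\big[\mathcal M_1-n(1-\chi)\gamma+g_1\,dz|_B+\mathcal M_3-\rho\big]+\int(\delta_z-g_z\Pi)\,\Xi(dz).
\]
The measure in brackets is supported in $B$ and has total variation at most $5n$. Its integral against $P\in V$ is at most $n^{-2}\sup_B|P|$ in absolute value. Lemma~\ref{lem:entire} now gives, for all means and all covariances of norm at most $\sigma^2/\ell^2$,
\begin{equation}\label{eq:final}
n\,\MMD\le\frac7n+\int\|\delta_z-g_z\Pi\|^*\,|\Xi|(dz).
\end{equation}

\subsubsection{Upper Bound in Theorem~\ref{thm:qmc}}

Define $A$ by $\beta_A=(1-6\eta)\beta$, with $\eta$ so small that $A\ge(1-\varepsilon/2)\Gamma$. Take $\mathcal M_2=0$, and take $g_z$ from Lemma~\ref{lem:sweep} with $a=a_0$. By \eqref{eq:y1} and \eqref{eq:a0},
\[
\frac1{\Pi_0}\int_{B^c}H\,d\Pi\le L^Ce^{y_1^2/2-2\eta a_0\beta}\int_{y_1}^\infty(r_0+y)^{d-1}e^{-y^2/4}dy\le\frac14 .
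\]
Thus $|g_2|\le1/4$, and \eqref{eq:final} gives $n\,\MMD\le7/n+e^{\beta-A}\le e^{-(1-\varepsilon)\Gamma}$. Almost any realisation of the construction is the required point set. \qed

\subsubsection{Upper Bound in Theorem~\ref{thm:rqmc}}

Take $\eta=1/20$. Round $\Pi(B^c)$ without bias to an adjacent integer, and let $\mathcal M_2$ consist of that many independent draws from the normalised restriction of $\Pi$ to $B^c$. Then $\E\Xi=0$, and $|\Xi|(\R^d)\le e^{2\eta\beta}$ by \eqref{eq:Pi}.

The ratios $X/\beta=(L/\beta)^{1/5}$ and $L/X$ are large. Define $A$, $a$ and $r_1$ by
\[
\beta_A=\eta^2\beta^2/X,\qquad1-a=\eta\beta/X,\qquad r_1=r_0+X/r_0 .
\]
Then $A=c(\beta^4L/X^2)^{1/3}=cX$. For $r<|z|\le r_1$, take $g_z$ from Lemma~\ref{lem:sweep}. On this range $(1-a)r_0y\le\eta\beta$ and
\[
\frac2\pi\beta_A\tan\frac{\pi a}2\le\frac{4\beta_A}{\pi^2(1-a)}\le\eta\beta,\qquad
\frac{y_1^2}2+\frac{y^2}4\le\frac{X^2}L=\beta\Big(\frac\beta L\Big)^{3/5}\le\eta\beta ,
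\]
so $H(z)\le e^{4\eta\beta}$. For $|z|>r_1$, take $g_z=1/\Pi(B)$, for which $\|\delta_z-g_z\Pi\|^*\le2$. It follows that $|g_2|\le e^{6\eta\beta}/\Pi_0\le1/4$. Taking expectations in \eqref{eq:final},
\[
n\,\E[\MMD]\le\frac7n+e^{6\eta\beta-A}+4\,\Pi(\{|z|>r_1\})\le\frac7n+e^{\beta-A}+e^{\beta-X}\le e^{-c'X}
\]
for a constant $c'>0$.

It remains to check the marginals. Since $\E g_1=\E g_2=0$, we have $\E\mathcal M_3=\Pi|_B$. Therefore
\[
\E[n\nu]=n(1-\chi)\gamma+\Pi|_{B^c}+\Pi|_B=n\gamma .
\]
After the points are listed in uniformly random order, each $u_i=\Phi(z_i)$ is uniform on $(0,1)^d$. \qed

\end{document}
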